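# On Generalization Bounds for Data Clustering: An Elementary Proof of $p$-Homology Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Data Clustering (DC) problem offers no labels against which a model can be tested. Vaz, de Mello and Grossi therefore assess a Hierarchical Clustering (HC) model by how its Betti numbers change as independent samples are added. Assuming that these numbers form martingales with bounded deviations, their main theorem bounds the probability of a large average change by $2M\exp(-m\epsilon^2/2\tilde c_p^2)$. This paper proves that the probability is zero. The proof uses the fact that a dataset does not depend on the order of its points, together with two applications of $\ln u\le u-1$. It needs no concentration inequality, martingale convergence theorem or zero-one law, and it avoids an invalid step of the original argument. Boundedness is relaxed to subexponential growth, which is automatic for simplicial complexes built on the data and is necessary for the conclusion.

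*Keywords:* Data Clustering, Betti Numbers, Martingales, Symmetric Statistics, Generalization

## 1. Introduction

Learning guarantees in supervised Machine Learning compare an empirical risk with its expected value. Data Clustering (DC) has no labels from which to compute such a risk, so its guarantees take other forms. Kleinberg [7] studied axioms for clustering functions, and Carlsson and Mémoli [4] proved stability and convergence for single-linkage Hierarchical Clustering (HC).

Vaz, de Mello and Grossi [10] proposed a topological criterion. They associate a space with each level of an HC model, insert new samples one at a time, and record how the $p$-th Betti number of that space changes. Their main generalization bound is the HC $p$-homology convergence theorem [10, Theorem 6]. It states that the average change tends to zero in probability, uniformly over the levels and with an exponential tail. It rests on the standing assumption of [10, Section 5] that the Betti numbers form martingales.

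The present proof starts from a further property of these Betti numbers: they are symmetric functions of the inserted samples. If one block of samples affects such a martingale, then every disjoint block affects it in the same way. For a nonnegative martingale these effects compound, forcing its largest possible value to grow exponentially. A Betti number that grows more slowly must therefore be constant.

The **main contributions** are: i) a short, self-contained proof of the HC $p$-homology convergence theorem, with zero in place of the exponential bound; ii) the removal of the boundedness assumption for simplicial complexes on the data and for convex neighborhoods; and iii) a converse, showing that the proof covers every martingale model for which the conclusion of the theorem is true.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 contains the whole proof of the theorem. Section 5 examines its hypotheses, and Section 6 concludes.

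## 2. Related work

The only earlier argument known to us is that of Vaz et al. [10, Appendix C]. It has three steps:

- Azuma's inequality [1] bounds the change of a Betti number after $m$ insertions;
- a bound of the same form is asserted for the sum of the absolute changes after $1,\dots,m$ insertions;
- a union bound combines the $M$ levels.

The second step does not follow from the first, because a sum of absolute values of a martingale is in general not a martingale. Remark 2 gives a bounded martingale for which the asserted bound fails. No result of [10] is used below.

Yogeshwaran, Subag and Adler [11] and Krebs [8] also apply martingale inequalities to Betti numbers. They use the successive conditional expectations of a single Betti number, and obtain concentration around its mean. The assumption in [10] is different, since there the Betti numbers of the growing dataset are themselves the martingale.

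The ingredients of our proof are classical. That a *uniformly bounded* symmetric martingale of i.i.d. samples is constant follows from the zero-one law of Hewitt and Savage [6] and the martingale convergence theorem. We avoid both results, and allow unbounded growth, by using the superadditivity of relative entropy with respect to a product measure. Csiszár [5] used this property to show that a symmetric law with small relative entropy per coordinate has marginals close to the reference law. Its derivation by comparison with the product of the marginals is standard; see Carlen and Cordero-Erausquin [3, Section 1]. The case needed here is proved in full in (4) and (5). Our contribution is the observation that this calculation settles the theorem of [10].

A related degeneracy was found by Ramdas et al. [9], who show that nonnegative supermartingales have no power to test exchangeability of binary sequences. They impose the supermartingale property under all exchangeable laws. Here there is a single law, and the symmetry belongs to the statistic.

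## 3. Formulating the Data Clustering problem

We follow the notation of [10]. Let $X=\{x_1,\dots,x_n\}$ be a fixed dataset in a topological space $\Omega$. Let $x'_1,x'_2,\dots$ be independent and identically distributed (i.i.d.) samples, and put $X^q=X\cup\{x'_1,\dots,x'_q\}$. If $X$ is itself random and independent of the new samples, everything below is read conditionally on $X$.

**Definition 1 (HC model).** An HC model has a finite or countable set $I$ of levels, with $M=|I|$. Level $i$ assigns an open neighborhood $\mathcal N_i(x)$ to each point $x$, and represents $X^q$ by the space
$$
\mathcal X_i^q=\overline{\bigcup_{x\in X^q}\mathcal N_i(x)} .
$$
We also allow $\mathcal X_i^q$ to be a simplicial complex determined by the set $X^q$. We write $\mathcal X_i=\mathcal X_i^0$. A DC model is a single level.

In [10] the levels are written $i=h(t)$, where $h$ enumerates the parameters $t$ of a filtration given by a tame function. This indexing plays no role in the proof.

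Fix $p\ge0$, and let $\beta_p$ be the rank of the $p$-th homology group. As in [10], the numbers $\beta_p(\mathcal X_i^q)$ are taken to be finite random variables. Reordering the new samples does not alter the set $X^q$. Hence
$$
\beta_p(\mathcal X_i^q)=F_{i,q}(x'_1,\dots,x'_q),\qquad F_{i,q}\text{ symmetric, with values in }\{0,1,2,\dots\}. \tag{S}
$$

**Definition 2 (Martingale level).** Level $i$ is a martingale level if $(\beta_p(\mathcal X_i^q))_{q\ge0}$ is a martingale.

This is the standing assumption of [10]. We use only the following consequence, which holds whatever filtration defines the martingale:
$$
\mathbb E\big[\beta_p(\mathcal X_i^m)\,\big|\,\beta_p(\mathcal X_i^q)\big]=\beta_p(\mathcal X_i^q),\qquad 0\le q\le m. \tag{M}
$$

The other assumption of [10] concerns deterministic bounds $c_{q,p,i}$ such that, almost surely,
$$
|\beta_p(\mathcal X_i^q)-\beta_p(\mathcal X_i)|\le c_{q,p,i}.
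$$
These are required to be bounded in [10, Lemma 5], and are allowed to grow as $o(\sqrt q)$ in its corollaries. Both cases fall under the next definition.

**Definition 3 (Subexponential level).** Level $i$ is subexponential if it admits finite bounds $c_{q,p,i}$ with
$$
\frac{\ln(1+c_{q,p,i})}{q}\to0\quad\text{as }q\to\infty. \tag{G}
$$

Finally, put
$$
\Delta_{i,m}=\sum_{q=1}^m|\beta_p(\mathcal X_i^q)-\beta_p(\mathcal X_i)|,\qquad \tilde c_p=\sup_{i\in I}\ \max_{q\le m}c_{q,p,i}.
$$
The two conclusions of [10, Theorem 6] are that, for every $\epsilon>0$,
$$
P\Big(\sup_{i\in I}\Delta_{i,m}>m\epsilon\Big)\to0\quad\text{as }m\to\infty, \tag{1}
$$
$$
P\Big(\sup_{i\in I}\Delta_{i,m}>m\epsilon\Big)\le 2M\exp\Big(\frac{-m\epsilon^2}{2\tilde c_p^2}\Big). \tag{2}
$$
The right side of (2) is read as $0$ when $\tilde c_p=0$.

## 4. Generalization bounds for Betti numbers

We treat a single level first, and then the hierarchy.

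**Lemma 1 (DC $p$-homology convergence).** *If $i$ is a subexponential martingale level, then $\beta_p(\mathcal X_i^q)=\beta_p(\mathcal X_i)$ almost surely for every $q\ge1$.*

*Proof.* Write $b=\beta_p(\mathcal X_i)$. By (M), every $\beta_p(\mathcal X_i^q)$ has mean $b$. If $b=0$, nonnegativity gives the claim, so assume $b\ge1$.

Fix $q,k\ge1$, and split the first $kq$ samples into $k$ blocks of length $q$. Put
$$
Y_j=\frac{F_{i,q}(x'_{(j-1)q+1},\dots,x'_{jq})}{b},\qquad W=\frac{\beta_p(\mathcal X_i^{kq})}{b},\qquad K=1+c_{kq,p,i}.
$$
The variables $Y_1,\dots,Y_k$ are i.i.d. with mean $1$, and $Y_1=\beta_p(\mathcal X_i^q)/b$. Also $\mathbb E[W]=1$ and $0\le W\le K$. Up to null sets, all these variables take finitely many values.

Exchanging blocks $1$ and $j$ preserves the joint law of the samples and, by (S), leaves $W$ unchanged. Thus $(W,Y_j)$ has the same law as $(W,Y_1)$, and (M) gives
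$$
\mathbb E[W\mid Y_j]=Y_j,\qquad j=1,\dots,k. \tag{3}
$$
In particular, $W=0$ almost surely on the event that some $Y_j$ vanishes. With the convention $0\ln0=0$, the inequality $\ln u\le u-1$ yields
$$
W\ln\frac{Y_1\cdots Y_k}{K}\ \le\ \frac WK\,Y_1\cdots Y_k-W\ \le\ Y_1\cdots Y_k-W. \tag{4}
$$
The right side has mean $0$ by independence. By (3), $\mathbb E[W\ln Y_j]=\mathbb E[Y_1\ln Y_1]$ for every $j$. Taking expectations in (4) therefore gives
$$
\mathbb E[Y_1\ln Y_1]\le\frac{\ln(1+c_{kq,p,i})}{k}. \tag{5}
$$
Let $k\to\infty$ with $q$ fixed. By (G) and $\mathbb E[Y_1]=1$, we obtain
$$
\mathbb E[Y_1\ln Y_1-Y_1+1]\le0 .
$$
The function $y\ln y-y+1$ vanishes at $y=1$ and is positive at every other $y\ge0$. This is clear for $y=0$, and otherwise it is the strict inequality $\ln u<u-1$ at $u=1/y\ne1$. Hence $Y_1=1$ almost surely. ∎

**Theorem 2 (HC $p$-homology convergence).** *Suppose that every level of an HC model is a subexponential martingale level. Then, for all $m\ge1$ and $\epsilon>0$,*
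$$
P\Big(\sup_{i\in I}\sum_{q=1}^m|\beta_p(\mathcal X_i^q)-\beta_p(\mathcal X_i)|>m\epsilon\Big)=0 .
$$
*In particular, (1) and (2) hold, for any choice of the bounds that define $\tilde c_p$.*

*Proof.* There are countably many pairs $(i,q)$. By Lemma 1, almost surely all the summands vanish simultaneously. ∎

This proves [10, Theorem 6], and the case of one level proves [10, Lemma 5]. For the usual constructions, no bound on the deviations has to be assumed.

**Corollary 1.** *Suppose that every level $i$ is a martingale level and satisfies one of the following conditions:*

1. *each $\mathcal X_i^q$ is a simplicial complex with vertices in $X^q$, as for Vietoris–Rips, Čech and witness complexes;*
2. *$\Omega$ is a closed convex subset of $\mathbb R^d$ and the neighborhoods $\mathcal N_i(x)$ are convex;*
3. *inserting one sample changes $\beta_p$ by at most a fixed constant.*

*Then the conclusion of Theorem 2 holds.*

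In each case the Betti numbers grow at most polynomially (the details are in Appendix B).

**Remark 1.** The exceptional null set in Theorem 2 does not depend on $m$ or on the level. The levels under study may therefore be selected from $I$ after seeing the data, and their number may grow with $m$ at any rate. The condition $\tilde c_p^2\ln M/m\to0$ of [10, Corollary 4] is not needed.

## 5. A perspective on the hypotheses

Nothing in this section is needed for Theorem 2. We first show that (G) costs no generality, because it follows from the conclusion being sought (the proof is in Appendix B).

**Theorem 3 (Converse).** *Suppose that every level is a martingale level. Then the following are equivalent:*

1. *every level is subexponential;*
2. *almost surely, $\beta_p(\mathcal X_i^q)=\beta_p(\mathcal X_i)$ for all $i$ and $q$;*
3. *the limit (1) holds for every $\epsilon>0$.*

Thus, however the boundedness assumption of [10] is interpreted, Theorem 2 applies to every martingale model for which (1) and (2) both hold. The next two remarks show that neither (S) nor (M) can be omitted.

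**Remark 2 (Symmetry is needed).** Let $B_0=1$, let $B_1$ be uniform on $\{0,2\}$, and let $B_q=B_1$ for $q\ge2$. This is a martingale of nonnegative integers, with deviations and increments bounded by $1$. Since $\sum_{q=1}^m|B_q-B_0|=m$, the sum exceeds $m/2$ with probability $1$, whereas the bound in (2) would be $2e^{-m/8}$. So the martingale property and boundedness, which are the only properties used in [10, Appendix C], do not imply (2).

**Remark 3 (The martingale assumption is needed).** This assumption is made in the text of [10] and used in its proofs, but it is not repeated in the statement of its Theorem 6. Without it the statement is false. Take one level, $p=0$, $X=\{0\}\subset\mathbb R$ and $\mathcal N(x)=(x-1,x+1)$, with samples uniform on $\{0,3\}$. The Betti number moves from $1$ to $2$ when the point $3$ is first drawn, and then stays there. Hence $\Delta_{i,m}/m\to1$ almost surely, although $\tilde c_0=1$.

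The assumption does hold in the single-linkage setting of Carlsson and Mémoli [4], once the initial dataset is dense enough.

**Remark 4 (Single linkage).** Suppose that all data lie in a union of $N$ nonempty connected subsets of a metric space, at mutual distances greater than $r$. Suppose also that every point of this union is at distance less than $r/2$ from $X$. Each of the $N$ pieces is then covered by the open balls of radius $r/2$ centered at its points of $X^q$. Since the piece is connected, the intersection graph of these balls is connected, and intersecting balls have centers less than $r$ apart. The Vietoris–Rips complex at scale $r$ has no edges between different pieces, so it has exactly $N$ components for every $q$. It is therefore a martingale level for $p=0$.

## 6. Conclusion

The HC $p$-homology convergence theorem of Vaz, de Mello and Grossi follows from the symmetry of the data and the inequality $\ln u\le u-1$. It holds with probability bound zero, in every degree and for countably many levels.

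The proof also shows how strong the martingale assumption is. For complexes built on the data, it holds exactly when new samples almost surely never change the Betti number. Guarantees for levels at which the Betti number can still change, including the over-refined levels of the Coarse-Refinement dilemma, must therefore rest on a different assumption.

## Appendix A. Notation

- $X$, $X^q$: the dataset before and after $q$ insertions.
- $I$, $M$: the set of levels and its cardinality.
- $\mathcal X_i$, $\mathcal X_i^q$: the spaces representing $X$ and $X^q$ at level $i$.
- $F_{i,q}$: the Betti number $\beta_p(\mathcal X_i^q)$ as a function of the new samples.
- $c_{q,p,i}$, $\tilde c_p$: the deviation bounds and their supremum over $i\in I$ and $q\le m$.
- $\Delta_{i,m}$: the total absolute deviation over $m$ insertions.
- $u^+$: $\max(u,0)$.

## Appendix B. Proofs

**Proof of Corollary 1.** By Theorem 2, it suffices to find bounds $c_{q,p,i}$ that grow polynomially in $q$.

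In case 1, the $p$-th Betti number of a complex is at most its number of $p$-simplices. Both $\beta_p(\mathcal X_i^q)$ and $\beta_p(\mathcal X_i)$ therefore lie between $0$ and $\binom{n+q}{p+1}$, so we may take $c_{q,p,i}=\binom{n+q}{p+1}$.

In case 2, $\mathcal X_i^q$ is the union of at most $n+q$ closed convex sets $\overline{\mathcal N_i(x)}$. The nerve theorem [2, Theorem 3.9] states that a finite union of closed convex subsets of $\mathbb R^d$ is homotopy equivalent to its nerve. The nerve is the complex whose simplices are the subfamilies with nonempty intersection. It has at most $n+q$ vertices, so the same bound applies.

In case 3, if $C$ is the constant, we may take $c_{q,p,i}=Cq$. ∎

**Proof of Theorem 3.** Statement 1 implies statement 2 by Lemma 1. Statement 2 clearly implies statement 3, and it implies statement 1 with $c_{q,p,i}=0$. It remains to derive statement 2 from statement 3.

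Fix a level $i$, and write $B_q=\beta_p(\mathcal X_i^q)$, $b=B_0$ and $a_q=\mathbb E|B_q-b|$. For $q\le m$, (M) gives
$$
a_q=\mathbb E\,\big|\mathbb E[B_m-b\mid B_q]\big|\le a_m .
$$
Since $\mathbb E[B_q]=b$, we also have $a_q=2\,\mathbb E[(b-B_q)^+]$. The average $\frac1m\sum_{q=1}^m(b-B_q)^+$ is at most $b$ and at most $\Delta_{i,m}/m$. Hence, for every $\epsilon>0$,
$$
\frac1m\sum_{q=1}^m a_q\le2\epsilon+2b\,P(\Delta_{i,m}>m\epsilon).
$$
By statement 3, the averages on the left tend to $0$. A nonnegative nondecreasing sequence whose averages tend to $0$ vanishes identically. Thus $B_q=b$ almost surely for every $q$, and statement 2 follows because $I$ is countable. ∎
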